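# SCREENING CONSISTENCY OF ℓ₀-k-MEANS AT THE OPTIMAL SIGNAL ORDER FOR ANY NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₀-k-means method selects $s$ features while dividing a sample into $K$ clusters. Its existing screening guarantee for Gaussian mixtures needs each relevant feature to have between-cluster variance at least $192s^2\ln K$, and more when the features differ in strength. We show that an absolute constant times $\lambda_s$ suffices, where $\lambda_s\in[1,s]$ is the largest $s$-sparse eigenvalue of the noise covariance. This level does not depend on $K$ or on the strongest feature, and no pairwise separation of the clusters is assumed. For every $K\ge3$ and every noise covariance with eigenvalues bounded away from zero, screening can fail at any level below $(2/\pi)\lambda_s$, so the order is optimal. Under independent noise, almost every fixed mixture needs no signal condition at all.

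**Key words and phrases:** Feature selection consistency, Gaussian mixture, optimal quantization, screening property, sparse k-means.

## 1. Introduction

In many clustering problems a few *relevant features* carry the group structure, and the remaining *noise features* obscure it. Sparse clustering methods therefore choose the features and the partition together. Witten and Tibshirani (2010) did this by maximizing a weighted between-cluster sum of squares (BCSS) under $\ell_1$ and $\ell_2$ constraints. Chang, Wang, Li and Xu (2018) used $\ell_\infty$ and $\ell_0$ constraints instead, obtaining ℓ₀-k-means. Their Theorem 4 shows that the method retains all relevant features of a Gaussian mixture when the signal is very strong. They left feature selection consistency for future work; an early version (arXiv:1403.7890) approaches it through consistency of the partition.

Related theory falls mostly into two groups. The first proves that a sparse k-means estimator converges to the optimizer of its population criterion (Zhang, Lange and Xu (2020); Raymaekers and Zamar (2022); Kim and Lim (2025)). This leaves open whether the population optimizer uses every relevant feature. The second studies feature selection together with accurate recovery of the partition, under separation conditions (Liu et al. (2022); Even, Giraud and Verzelen (2025); Zhao, Zhuang and Feng (2026)). Separately, Verzelen and Arias-Castro (2017) studied the minimax limits of feature selection for two components.

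In this paper we determine, up to an absolute constant, the signal that ℓ₀-k-means needs when the clusters may overlap and the noise may be correlated. The obstacle is that $K$ centers can increase the BCSS per observation by an amount of order $\lambda_s\ln K$ merely by fitting noise. A comparison with the true partition must pay this amount. We avoid it by proving a bound on optimal quantizers of Gaussian mixtures that involves neither $K$ nor the dimension.

Section 2 presents the framework and the theorems. Section 3 evaluates the conditions on examples, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Sparse Clustering Framework and Its Screening Threshold

### 2.1. Existing sparse clustering framework

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be the observations, and let $\mathcal C=\{C_1,\dots,C_K\}$ be a partition into nonempty cells, with $2\le K\le n$. Write $\bar x_{kj}$ and $\bar x_j$ for the cell mean and the overall mean of feature $j$. Its BCSS is

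$$a_j(\mathcal C)=\sum_{k=1}^K|C_k|(\bar x_{kj}-\bar x_j)^2 .$$

Sparse k-means maximizes $\sum_jw_ja_j(\mathcal C)$ over the partition and a constrained vector of nonnegative weights.

### 2.2. ℓ₀-k-means

For an integer $s\le p$, ℓ₀-k-means solves

$$\max_{\mathcal C,\mathbf w}\ \sum_{j=1}^pw_ja_j(\mathcal C)\qquad\text{s.t.}\quad 0\le w_j\le1,\quad\|\mathbf w\|_0\le s. \tag{2.1}$$

In the model below all $a_j(\mathcal C)$ are almost surely positive. Every optimal weight vector is then the indicator of a set $\widehat S$ maximizing

$$V_n(S)=\frac1n\max_{\mathcal C}\sum_{j\in S}a_j(\mathcal C),\qquad |S|=s .$$

Chang et al. (2018) state their theorem with $a_j+n\bar x_j^2$ in place of $a_j$. Our results hold for both versions.

### 2.3. Theory

**Data Generation Model:** Let $\mathbf x_i=\mu_{z_i}+\varepsilon_i$. The labels $z_i$ are i.i.d. with positive probabilities $\pi_1,\dots,\pi_K$. The $\varepsilon_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the labels. Assume $\Sigma_{jj}=1$ and $\sum_z\pi_z\mu_z=0$. The means need not be distinct. Put

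$$b_j=\sum_z\pi_z\mu_{zj}^2,\quad S^*=\{j:b_j>0\},\quad p^*=|S^*|,\quad\sigma_1=\min_{j\in S^*}b_j,\quad\sigma_2=\max_{j\in S^*}b_j,$$

$$\lambda_s=\max_{|S|=s}\lambda_{\max}(\Sigma_{SS}),\qquad d_n=s(K\ln n+\ln p),\qquad r_n=\sqrt{d_n\ln K/n}.$$

Parameters may vary with $n$ unless they are declared fixed.

**Definition 1.** *ℓ₀-k-means has the screening consistent property (SCP) if, with probability tending to one, every maximizer satisfies $S^*\subset\widehat S$.*

For $s=p^*$ this is feature selection consistency, $\widehat S=S^*$. Theorem 4 of Chang et al. (2018) gives the SCP when $\ln p=o(n)$, $s\ge p^*$ and

$$\sigma_1\ \ge\ 192\,s^2\,(\sigma_2/\sigma_1)\ln K. \tag{2.2}$$

Our starting point is a population inequality. For a random vector $X$, let

$$D(X)=\min_{c_1,\dots,c_K}\mathbb E\min_k\|X-c_k\|^2 ,$$

and call a minimizing list of centers an *optimal codebook*. Set $C_0=22{,}000$.

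**Theorem 1.** *Let $Z$ take the values $1,\dots,K$ with positive probabilities. Let $X=m_Z+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Gamma)$ is independent of $Z$ and $\Gamma\preceq\lambda I$ with $\lambda>0$. Let $Y=y_Z$ be real valued.*

*(a) For any optimal codebook of $(X,Y)$, the last coordinate $\widehat Y$ of the nearest center satisfies $\mathbb E(Y-\widehat Y)^2\le C_0\lambda$.*

*(b) We have*

$$D(X,Y)\le D(X)+C_0\lambda\left\{1+\ln\left(1+\frac{\operatorname{Var}Y}{C_0\lambda}\right)\right\}.$$

Thus appending a signal of variance $b$ adds $b$ to the total variance, but only a term logarithmic in $b$ to the optimal within-cluster variance. This leads to the main result.

**Theorem 2.** *Suppose $s\ge p^*$, $\ln p=o(n)$ and $n\min_z\pi_z/\ln K\to\infty$. Fix $\gamma>0$. Then ℓ₀-k-means has the SCP under each of the following conditions:*

*(a) $\sigma_1\ge10^5\lambda_s$ and $r_n\le1/2$;*

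*(b) $\sigma_1\ge(2+\gamma)\lambda_s\ln K$ and $r_n\to0$;*

*(c) $\sigma_1\ge(1+\gamma)s$.*

For fixed $K$, $\pi$ and $s$, all the sample size requirements reduce to $\ln p=o(n)$. Condition (2.2) implies (c). Parts (b) and (c) have small constants and do not use Theorem 1. Part (a) shows that no dependence on $K$ is needed; its constant has not been optimized. The next theorem shows that its order is correct for each covariance separately.

**Theorem 3.** *Fix $K\ge3$, $s\ge p^*\ge2$, $\kappa>0$ and $0<\tau<2/\pi$. Let $p\to\infty$ with $\ln p=o(n)$, and take any sequence of correlation matrices $\Sigma\succeq\kappa I$. There are fixed weights, and a sequence of means with $p^*$ relevant features and $\sigma_1=\tau\lambda_s$, for which*

$$\mathbb P(S^*\subset\widehat S)\to0 .$$

This is a worst case over the means. With independent noise, a typical mixture behaves much better. For fixed $K$, $p^*$ and $\pi$, let $\mathcal M$ be the set of $K\times p^*$ matrices whose columns are nonzero and have $\pi$-mean zero. We identify the relevant part of the means with an element of $\mathcal M$.

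**Theorem 4.** *There is a relatively closed, Lebesgue null set $\mathcal M_0\subset\mathcal M$, containing no matrix of rank one, with the following property. For every fixed element of $\mathcal M\setminus\mathcal M_0$, ℓ₀-k-means has the SCP whenever $\Sigma=I$, $s\ge p^*$ and $r_n\to0$.*

Here $\sigma_1$ can be arbitrarily small. The rank one case includes all mixtures with collinear means, and in particular all mixtures with $K=2$.

## 3. Evaluation on Examples

We evaluate the conditions analytically; no simulations are reported.

**Example 1:** Experiment 1 of Chang et al. (2018) has six equally weighted clusters, $p^*=200$, $\Sigma=I$ and $\sigma_1=35/48$. Condition (2.2) requires $\sigma_1>1.3\times10^7$. The means are collinear, so Theorem 4 gives the SCP at the actual signal level as $n\to\infty$.

**Example 2:** Take $K=3$, $s=p^*=50$ and $\Sigma_{ij}=0.1^{|i-j|}$, so that $\lambda_s\le11/9$. Condition (2.2) requires $\sigma_1>5\times10^5$. Theorem 2(b) applies once $\sigma_1\ge2.7$, whatever the value of $\sigma_2$.

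**Example 3:** If all correlations equal $\varrho\in[0,1)$, then $\lambda_s=1+\varrho(s-1)$. Take $\varrho$ close to one in Theorem 3 and compare with Theorem 2(c). For $K\ge3$ and $s\ge2$, the critical value of $\sigma_1$ for a guarantee valid under all covariances lies between $2s/\pi$ and $s$.

## 4. Conclusion and Future Work

For $K\ge3$, the worst-case signal needed by ℓ₀-k-means has order $\lambda_s$, with constants independent of $K$. The same signal gives feature selection consistency when $s=p^*$.

The exact constant remains open. The lower bound concerns this estimator, and other procedures may detect weaker features. Like (2.2), our results concern global maximizers. We have not treated the local optima reached by alternating iterations, or the $\ell_1$ version of the method.

## Supplementary Materials

### S1. The cells of one Gaussian component

Let $\varepsilon\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq I$. Given vectors $u_1,\dots,u_K$, define

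$$f_k=2\langle u_k,\varepsilon\rangle-\|u_k\|^2,\qquad F=\max_kf_k,\qquad M_k=f_k-\max_{l\ne k}f_l .$$

If $u_k$ is the $k$th center minus the component mean, the squared distance to the nearest center is $\|\varepsilon\|^2-F$. For any event $A$ of probability $q>0$,

$$\mathbb Ee^{f_k/2}\le1,\qquad\|\mathbb E(\varepsilon1_A)\|\le q\sqrt{2\ln(1/q)}. \tag{S.1}$$

The second bound follows by optimizing Jensen's inequality $\exp\{t\,\mathbb E(\langle v,\varepsilon\rangle\mid A)\}\le e^{t^2/2}/q$ over $t$ and unit vectors $v$.

Put $Q_k(h)=\mathbb P(M_k\ge-h)$, $q_k=Q_k(0)$, $\ell_k=\ln(1/q_k)$ and $\beta=1/3600$.

**Lemma 1.** *Suppose that the maximum defining $F$ is almost surely attained at a single index. The indices with $q_k>0$ can be divided into three classes $\mathcal H,\mathcal B,\mathcal R$ such that:*

*(i) $\sqrt{2\ell_k}\le\|u_k\|/20$ for $k\in\mathcal H$;*

*(ii) $\|u_k\|^2\le800\ell_k$ for $k\in\mathcal B$, and $\sum_{k\in\mathcal B}q_k\ell_k\le4$;*

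*(iii) for $k\in\mathcal R$, $Q_k(h)\ge q_ke^{\beta h}$ when $0\le h\le1$, and $Q_k(h)\le q_ke^{\beta h}$ when $h\le0$.*

**Proof.** Relabel so that $q_1\ge q_2\ge\cdots$. Let $\mathcal H=\{k:\|u_k\|^2\ge800\ell_k\}$. Let $\mathcal R$ consist of the other indices with $k\ge8$ and $q_k\ge k^{-2}$, and let $\mathcal B$ be the rest. Part (i) is immediate, and (ii) follows from

$$\sum_{k\in\mathcal B}q_k\ell_k\le\frac7e+\sum_{k\ge8}\frac{2\ln k}{k^2}<4 .$$

Let $k\in\mathcal R$, so that $\ln k\le\ell_k\le2\ln k$. By (S.1), $\mathbb P(f_l>3\ell_k)\le q_k^{3/2}\le q_k/2$ for every $l$. Summing over the first $k$ cells gives

$$\mathbb P(F\le3\ell_k)\ge\sum_{l\le k}(q_l-q_k/2)\ge kq_k/2 .$$

Outside an event of probability at most $q_k$, we have $\langle u_k,\varepsilon\rangle\ge-\|u_k\|\sqrt{2\ell_k}$, and hence $f_k\ge-880\ell_k$. Since $M_k\ge f_k-F$,

$$Q_k(900\ell_k)\ge(k/2-1)q_k\ge\sqrt k\,q_k\ge q_ke^{\ell_k/4}=q_ke^{900\beta\ell_k}.$$

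The margin $M_k$ is concave in $\varepsilon$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $Q_k$ is log-concave. Therefore $\ln Q_k(h)-\ln q_k-\beta h$ is concave, vanishes at $0$, and is nonnegative at $900\ell_k>1$. This proves (iii). ∎

### S2. Proof of Theorem 1

By scaling, assume $\lambda=1$. If $\Gamma=0$, then $D(X,Y)=0$ and there is nothing to prove. Otherwise the support is infinite. For a square-integrable law with infinite support, optimal codebooks exist, their centers are distinct, and the nearest center is almost surely unique (Graf and Luschgy (2000, Section 4)).

Regard $(X,Y)$ as a mixture with weights $\pi_z$, means $\widetilde m_z=(m_z,y_z)$ and noise $(\varepsilon,0)$. Fix an optimal codebook. Apply Lemma 1 to each component with $u_{zk}=c_k-\widetilde m_z$, adding a subscript $z$ to the notation. The codebook maximizes $\sum_z\pi_z\mathbb EF_z$. If $\alpha_{zk}$ is the last coordinate of $u_{zk}$, then

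$$\mathbb E(Y-\widehat Y)^2=\sum_z\pi_z\sum_kq_{zk}\alpha_{zk}^2 . \tag{S.2}$$

By Lemma 1(ii), the classes $\mathcal B_z$ contribute at most $3200$. We bound the other two contributions by changing the codebook.

*Step 1: moving a center.* Add $\theta$ to the last coordinate of $c_k$. That coordinate has no noise, so $f_{zk}$ changes by the constant $h=-2\theta\alpha_{zk}-\theta^2$. Hence $\mathbb EF_z$ changes by $\int_0^hQ_{zk}(t)\,dt$.

This integral is always at least $q_{zk}h$, because $Q_{zk}$ is nondecreasing. If $k\in\mathcal R_z$ and $|h|\le1$, Lemma 1(iii) shows that it is at least $q_{zk}(e^{\beta h}-1)/\beta$. Averaging over $\theta$ and $-\theta$, optimality gives

$$0\ge\theta^2\sum_z\pi_zq_{zk}\left(-1+2\beta\alpha_{zk}^2\,1_{\{k\in\mathcal R_z\}}\right)+O(|\theta|^3).$$

Divide by $\theta^2$, let $\theta\to0$ and sum over $k$. The classes $\mathcal R_z$ contribute at most $1/(2\beta)=1800$ to (S.2).

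*Step 2: exchanging a center for a component mean.* We use the pairing from the analysis of local search for k-median (Arya et al. (2004)), in the form given by Gupta and Tangwongsan (2008). Let $c_{\nu(z)}$ be a center nearest to $\widetilde m_z$. There is a map $\rho$ from components to centers, taking each value at most twice, such that

$$\nu(z')\ne\rho(z)\quad\text{whenever }z'\ne z .$$

To see this, let $N_i$ count the centers with exactly $i$ preimages under $\nu$. Set $\rho(z)=\nu(z)$ if $z$ is the only preimage of $\nu(z)$. The remaining $\sum_{i\ge2}iN_i$ components can be sent, at most two apiece, to the $N_0=\sum_{i\ge2}(i-1)N_i$ centers with no preimage.

Put $U_z=\sum_{k\in\mathcal H_z}q_{zk}\|u_{zk}\|^2$ and

$$L_{zk}=\begin{cases}q_{zk}/\beta,&k\in\mathcal R_z,\\ 4q_{zk}\|u_{zk}\|\sqrt{2\ell_{zk}},&k\in\mathcal H_z\cup\mathcal B_z,\\0,&q_{zk}=0.\end{cases}$$

Lemma 1 gives $\sum_kL_{zk}\le3600+640+U_z/5$.

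Fix $z$, let $k=\rho(z)$, and replace $c_k$ by $\widetilde m_z$. We bound the new objective from below by prescribing an assignment. Send the points of component $z$ lying in cells of $\mathcal H_z$ to the new center, where their score is zero. By (S.1) and Lemma 1(i), this gains at least $0.9\pi_zU_z$.

Now consider the points still left in cell $k$ that come from a component $z'$.

- If $k\in\mathcal R_{z'}$, send them to their second nearest old center. The loss, conditional on the component, is $\int_0^\infty Q_{z'k}(-h)\,dh\le L_{z'k}$.
- If $k\notin\mathcal R_{z'}$ and $z'\ne z$, send them to $c_{\nu(z')}$. Since $\|u_{z'\nu(z')}\|\le\|u_{z'k}\|$, each score drops by at most $2\langle u_{z'k}-u_{z'\nu(z')},(\varepsilon,0)\rangle$. By (S.1) the loss is at most $L_{z'k}$.
- If $z'=z$ and $k\in\mathcal B_z$, send them to the new center. By (S.1) the loss is again at most $L_{zk}$.

Optimality now gives $0.9\pi_zU_z\le\sum_{z'}\pi_{z'}L_{z'\rho(z)}$. Sum over $z$ and write $U=\sum_z\pi_zU_z$. Then

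$$0.9\,U\le2(4240+U/5),$$

so $U\le16{,}960$. The three contributions to (S.2) total at most $21{,}960$, which proves (a).

*Step 3: integration.* Let $\varphi(t)=D(X,\sqrt t\,Y)$ and $a>1$. Keep the optimal cells for $t>0$ and multiply the last coordinate of each center by $\sqrt a$. Part (a), applied to $\sqrt t\,Y$, gives $\varphi(at)\le\varphi(t)+(a-1)C_0$. Iterating and letting $a\downarrow1$, we obtain for $0<t\le1$

$$\varphi(1)\le\varphi(t)+C_0\ln(1/t)\le D(X)+t\operatorname{Var}Y+C_0\ln(1/t).$$

The choice $t=(1+\operatorname{Var}Y/C_0)^{-1}$ proves (b). ∎

### S3. The gain from fitting noise

Write $\lambda=\lambda_s$. In this section we condition on the labels and assume that every component occurs. Let $\widehat\pi_z$ be the label frequencies, let $X$ follow the mixture with these weights, and let $\widehat b_j$ be the variance of $\mu_{Zj}$ under them.

For $|S|=s$ and a codebook $c$ in $\mathbb R^S$, define

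$$\Phi_n(c)=\frac1n\sum_i\left(\|\varepsilon_{iS}\|^2-\min_k\|\mathbf x_{iS}-c_k\|^2\right),\qquad\Phi(c)=\mathbb E\Phi_n(c),$$

$$G_n(S)=\max_c\Phi_n(c),\qquad G(S)=\max_c\Phi(c)=s-D(X_S).$$

Using the component means as centers shows that $G_n(S)\ge0$ and $G(S)\ge0$.

**Lemma 2.** *We have $G(S)\le2\lambda\ln K$. If $S'$ is obtained from $S$ by replacing one feature with $j\notin S$, then*

$$G(S)-G(S')\le C_0\lambda\left\{2+\ln\left(1+\frac{\widehat b_j}{C_0\lambda}\right)\right\}.$$

**Proof.** After scaling, (S.1) gives $\mathbb Ee^{F/(2\lambda)}\le K$ for each component. Jensen's inequality proves the first claim.

Let $T=S\cap S'$ and $Y=\mu_{Zj}$. Quantize $X_{S'}=(X_T,Y+\varepsilon_j)$ by the center that an optimal codebook of $(X_T,Y)$ assigns to $(X_T,Y)$. Theorem 1(a) and the Cauchy–Schwarz inequality give

$$D(X_{S'})\le D(X_T,Y)+2\sqrt{C_0\lambda}+1\le D(X_T,Y)+C_0\lambda .$$

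Now apply Theorem 1(b) and $D(X_T)\le D(X_S)$. ∎

The next bound does not depend on the size of the means. Let $\mathcal E$ be the event $\max_j\sum_i\varepsilon_{ij}^2\le4n$. The chi-squared tail bound gives $\mathbb P(\mathcal E^c)\le pe^{-0.8n}$.

**Lemma 3.** *If $r_n\le1/2$, then with probability at least $1-4e^{-d_n}-pe^{-0.8n}$,*

$$\max_{|S|=s}|G_n(S)-G(S)|\le101\lambda r_n .$$

**Proof.** We first show that, in the setting of Section S1 and with ties allowed,

$$\ln\mathbb Ee^{t(F-\mathbb EF)}\le12t^2(4\ln K-\mathbb EF),\qquad|t|\le1/12. \tag{S.3}$$

We use the entropy method (Boucheron, Lugosi and Massart (2013)). Let $\chi(t)=\ln\mathbb Ee^{tF}-4t\ln K$, and let $\mathbb E_t$ denote expectation under the law tilted by $e^{tF}$. The relative entropy of that law is $J=t\chi'-\chi\ge0$.

Put $W=\max_k(f_k+\|u_k\|^2/2)$. Then $\mathbb Ee^{W/4}\le K$, so the variational formula for entropy gives $\mathbb E_tW\le4(J+\ln K)$. An index $k$ attaining $F$ satisfies $\|u_k\|^2\le2(W-F)$.

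The logarithmic Sobolev inequality for the standard Gaussian law states that $\operatorname{Ent}(e^\phi)\le\frac12\mathbb E(\|\nabla\phi\|^2e^\phi)$. Applied to $\phi(v)=tF(\Gamma^{1/2}v)$, it yields

$$J\le4t^2\,\mathbb E_t(W-F)\le16t^2J-4t^2\chi'(t).$$

For $|t|\le1/12$ it follows that $\chi'\le0$ and $J\le-6t^2\chi'$, that is, $(t+6t^2)\chi'\le\chi$. Thus $(1+6t)\chi(t)/t$ is nonincreasing, with limit $\chi'(0)$ at zero. For either sign of $t$ we get $\chi(t)\le t\chi'(0)/(1+6t)$. Subtracting $t\chi'(0)$ proves (S.3).

Take $t=r_n/(12\ln K)<1/12$. For fixed $S$ and $c$, scaling and Chernoff's bound show that, except with probability $2e^{-8d_n}$,

$$|\Phi_n(c)-\Phi(c)|\le12t\{4\lambda\ln K-\Phi(c)\}+\frac{8\lambda d_n}{nt}=100\lambda r_n-12t\,\Phi(c). \tag{S.4}$$

On $\mathcal E$, the optimal within-cluster sum of squares on $S$ is at most $\sum_i\|\varepsilon_{iS}\|^2\le4ns\le4n^2$. Each optimal center is therefore within $2n$ of an observation, and within $4n$ of a component mean.

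Cover these $K$ balls by a $1/n$-net with at most $K(9n^2)^s$ points. There are at most $p^s\{K(9n^2)^s\}^K\le e^{7d_n}$ pairs $(S,c)$ with centers in the net. Add one maximizer of $\Phi$ for each $S$. Then (S.4) holds for all these pairs except with probability $4e^{-d_n}$.

The maximizer of $\Phi$ gives $G_n(S)\ge G(S)-100\lambda r_n$. Conversely, the optimal sample centers are cell means, so rounding them to a net codebook $c$ lowers $\Phi_n$ by at most $n^{-2}$. Hence

$$G_n(S)-n^{-2}\le(1-12t)\Phi(c)+100\lambda r_n\le G(S)+100\lambda r_n .$$

Since $n^{-2}\le\lambda r_n$, the lemma follows. ∎

### S4. Proof of Theorem 2

The analysis of variance identity gives

$$V_n(S)=\sum_{j\in S}\xi_j+G_n(S),\qquad\xi_j=\widehat b_j+\frac2n\sum_i(\mu_{z_ij}-\bar\mu_j)\varepsilon_{ij}-\bar\varepsilon_j^{\,2}, \tag{S.5}$$

where bars denote sample averages. For the uncentered criterion, $\bar x_j^2$ is added to $\xi_j$. In both versions, $\xi_l\le0$ for every noise feature $l$.

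Let $\delta_n=2\ln(np)/n\to0$. By Gaussian tail bounds, with probability at least $1-4/n$,

$$\xi_j\ge\widehat b_j-2(\widehat b_j\delta_n)^{1/2}-\delta_n\quad\text{for all }j. \tag{S.6}$$

Binomial tail bounds give $\min_z\widehat\pi_z/\pi_z\to1$ in probability. Also,

$$\widehat b_j=\min_a\sum_z\widehat\pi_z(\mu_{zj}-a)^2\ge b_j\min_z\widehat\pi_z/\pi_z .$$

Each of (a)–(c) implies $\sigma_1\ge1$. So, with probability tending to one, $\widehat b_j\ge(1-o(1))\sigma_1$ and $\xi_j\ge(1-o(1))\widehat b_j$ uniformly over $j\in S^*$.

Suppose that a maximizer $\widehat S$ omits some $j\in S^*$. Since $s\ge p^*$, it contains a noise feature. Replace that feature with $j$ to obtain $S'$. Optimality and (S.5) imply

$$(1-o(1))\,\widehat b_j\le G_n(\widehat S)-G_n(S'). \tag{S.7}$$

We show that this is impossible on an event of probability tending to one.

Under (a), eventually $x=\widehat b_j/(C_0\lambda)\ge4.5$, and then $2+\ln(1+x)\le0.83x$. By Lemmas 2 and 3, the right side of (S.7) is at most $0.83\widehat b_j+101\lambda\le0.84\widehat b_j$.

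Under (b), the same lemmas and $G(S')\ge0$ bound it by $2\lambda\ln K+o(\lambda)$.

Under (c), it is at most $s\max_ln^{-1}\sum_i\varepsilon_{il}^2=(1+o_P(1))s$, because $G_n(S')\ge0$ and $\ln p=o(n)$.

Each bound contradicts (S.7). ∎

### S5. Proof of Theorem 3

*Construction.* Choose a fixed $\eta>0$ with $\tau+s\eta<(1-\eta)2/\pi$. Give component 1 the weight $1-\eta$ and each other component the weight $\eta/(K-1)$. Form $K-1$ groups: components $1,\dots,K-2$ individually, and components $K-1$ and $K$ together as the *last group*.

Choose $S_0$ attaining $\lambda=\lambda_s$, and $T\subset S_0$ with $|T|=p^*-1$. On each feature of $T$, group $g$ has mean $n(g-\bar g)$, where $\bar g$ is the expected group index. On one further feature $j\notin T$, to be chosen below, components $K-1$ and $K$ have means $y$ and $-y$, where $2\pi_Ky^2=\tau\lambda$. All other means are zero. Then $y$ is bounded, and $\sigma_1=\tau\lambda$ for large $n$.

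The data have a density, and different feature sets give different polynomial objectives. Hence $\widehat S$ is almost surely unique.

*Step 1: the last group is a cell.* The following statements hold with probability tending to one, for any sequence of choices of $j$.

In (S.5), $\xi_l$ has order $n^2$ for $l\in T$. The other $\xi_l$ are bounded above by $O_P(1)$, and $0\le G_n\le4s$ on $\mathcal E$. Thus $T\subset\widehat S$.

A cell meeting two groups would have sum of squares at least $(n-4\sqrt n)^2/2>4ns$, which is not optimal. So exactly one group is split in two, and the other groups are cells. The normalized objective is the between-group term plus the gain from this split. The between-group term is the same for all $S\supset T$ up to a uniform $o_P(1)$, since $\ln p=o(n)$.

Splitting the last group gains at most its whole within-group sum of squares divided by $n$, which is at most $\tau\lambda+s\eta+o_P(1)$. Alternatively, select $S_0$ and split group 1 by the sign of its noise along a leading eigenvector of $\Sigma_{S_0S_0}$. This gains at least $(1-\eta)(2/\pi)\lambda-o_P(1)$, which is larger because $\lambda\ge1$. Therefore the last group is a cell.

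*Step 2: feature $j$ is missed.* Let $\widetilde S$ be the set selected when the last group is required to be a cell, with a fixed convention for ties and infeasible cases. By Step 1, $\mathbb P(\widehat S=\widetilde S)\to1$. Given the labels, $\widetilde S$ depends on the rows of the last group only through their sum.

Let $\mathbb P_0$ be the law with $y=0$, which does not depend on $j$. Since $|\widetilde S|=s$, we can choose $j\notin T$ with

$$\mathbb P_0(j\in\widetilde S)\le\frac{s}{p-p^*+1}\to0 .$$

Let $n_z$ be the component counts and $N=n_{K-1}+n_K$. Given the labels, the sum of the rows of the last group is Gaussian with covariance $N\Sigma$. Passing from $\mathbb P_0$ to $\mathbb P$ shifts its $j$th coordinate by $y(n_{K-1}-n_K)$. The likelihood ratio of this sum has second moment $e^\Delta$ under $\mathbb P_0$, where

$$\Delta=y^2(n_{K-1}-n_K)^2(\Sigma^{-1})_{jj}/N ,$$

and $\Delta=0$ if $N=0$. The two components have equal weights, so $\mathbb E\Delta\le y^2/\kappa$. For every $A>0$, the Markov and Cauchy–Schwarz inequalities give

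$$\mathbb P(j\in\widetilde S)\le\frac{y^2}{\kappa A}+e^{A/2}\,\mathbb P_0(j\in\widetilde S)^{1/2}.$$

Let $n\to\infty$ and then $A\to\infty$. ∎

### S6. Proof of Theorem 4

Here the population mixture has the true weights $\pi$. Let $X$ consist of the features in $T\subset S^*$ and $m$ noise features, and put

$$v(T,m)=\max_c\mathbb E\max_k\left(2\langle c_k,X\rangle-\|c_k\|^2\right).$$

This is nondecreasing in $m$. Rotating the noise coordinates shows that it is constant for $m\ge K$. It is continuous in the means and the weights, because $\sqrt D$ is Lipschitz in the quadratic Wasserstein distance.

*Step 1: a comparison.* We claim that, for $j\in S^*\setminus T$ and $m\ge1$,

$$v(T\cup\{j\},m-1)\ge v(T,m). \tag{S.8}$$

Take an optimal codebook for $(T,m)$, and substitute $X_j$ or $-X_j$ for a noise coordinate $l$. Either substitution has value at most the left side of (S.8).

Given $Z$ and the other coordinates, the integrand is convex in coordinate $l$. The two substitutions shift the mean of that coordinate by $\pm\mu_{Zj}$. Averaging them and applying Jensen's inequality proves (S.8).

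If $c_{1l},\dots,c_{Kl}$ are not all equal, the integrand is not affine in coordinate $l$. Its Gaussian convolution is then strictly convex, so (S.8) is strict. Such an $l$ exists when $T=\emptyset$, since $v(\emptyset,m)>0$. Repeated use of (S.8) therefore gives

$$v(T,0)>v(\emptyset,|T|)\qquad\text{for }T\ne\emptyset. \tag{S.9}$$

*Step 2: the exceptional set.* Let $\mathcal M_0$ be the set of matrices for which some instance of (S.8) is an equality. There are finitely many distinct instances, so $\mathcal M_0$ is relatively closed.

In a case of equality, $T\ne\emptyset$ and the optimal centers agree in every noise coordinate. Hence $v(T,m)=v(T,0)$. Choose an optimal codebook for $(T,0)$, with cells $A_k$, using only the columns in $T$. Define the linear forms

$$\Lambda_k(y)=\sum_z\pi_zy_z\,\mathbb P(X_T\in A_k\mid Z=z).$$

Keeping these cells and appending the cell means of $X_j$ to the centers gives

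$$v(T\cup\{j\},m-1)\ge v(T,0)+\sum_k\frac{\Lambda_k(\mu_{\cdot j})^2}{\mathbb P(X_T\in A_k)} .$$

Equality in (S.8) thus places $\mu_{\cdot j}$ in the common kernel of the $\Lambda_k$.

This kernel cannot contain all the columns in $T$. If it did, then

$$v(T,0)=\sum_k\mathbb E\left\{\left(2\langle c_k,\varepsilon_T\rangle-\|c_k\|^2\right)1_{\{X_T\in A_k\}}\right\}\le v(\emptyset,|T|),$$

contrary to (S.9). So, given the columns in $T$, equality confines $\mu_{\cdot j}$ to a proper subspace of the $\pi$-centered vectors. By Fubini's theorem, $\mathcal M_0$ is null.

In a matrix of rank one, the columns are nonzero multiples of one another. The kernel cannot contain one of them without containing all, so no such matrix lies in $\mathcal M_0$.

*Step 3: the sample.* Fix a matrix outside $\mathcal M_0$. All instances of (S.8) then hold with a common gap $\delta>0$.

For $T=S\cap S^*$ and $m=|S\setminus S^*|$, the quantity $G(S)$ depends on $S$ only through $T$ and $\min(m,K)$. Since $\widehat\pi\to\pi$ in probability, continuity and Lemma 3 give, uniformly in $S$,

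$$G_n(S)=v(T,m)-\sum_{j\in T}b_j+o_P(1).$$

By (S.6), $\xi_j\ge b_j-o_P(1)$ on $S^*$, while $\xi_l\le0$ elsewhere. Hence, by (S.5), replacing a noise feature with an omitted relevant feature raises $V_n$ by at least $\delta-o_P(1)$, uniformly in $S$. With probability tending to one, no maximizer omits a relevant feature. ∎
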